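# The Maximum Volume Ellipsoid Problem for Sparse Polytopes: A Nearly Linear Algorithm and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far sparsity can reduce the cost of finding the largest ellipsoid in a polytope $\{v : Av\le b\}$. Suppose that $A$ has $s$ nonzeros, and that we are given a tree decomposition of width $\tau$ of its row–column incidence graph, as well as concentric inner and outer balls with radius ratio $R$. We give a randomized algorithm that finds an inscribed ellipsoid with at least $e^{-\epsilon}$ times the maximum volume in $s\tau^5\,\mathrm{polylog}(sR/\epsilon)$ arithmetic operations. The polytope need not be symmetric, and $A$ may have dense rows. The algorithm reduces the problem to linear programs of width about $\tau^2$.

We also prove a converse. A linear program of width $t$ reduces to a high-accuracy ellipsoid problem of proportional size and of width about $\sqrt t$. Moreover, an arbitrary linear program reduces to a high-accuracy ellipsoid problem of nearly the same size whose sparsity graph is planar.

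## 1 Introduction

Every full-dimensional polytope $\mathcal P\subset\Re^n$ contains a unique ellipsoid of maximum volume. By John's theorem [9], this ellipsoid covers $\mathcal P$ when it is enlarged $n$ times about its center, which makes it a standard preconditioner in sampling and in integer programming. Following Zhang and Gao [20], we call its computation the MaxVE problem. An inscribed ellipsoid is *$\epsilon$-optimal* if it has at least $e^{-\epsilon}$ times the maximum volume.

For a polytope with $m$ inequalities, the work of Khachiyan and Todd [10] led to the bound $O(m^{3.5}\log(mR/\epsilon))$; see Anstreicher [1]. Zhang and Gao [20] developed primal-dual methods that need few iterations in practice. Their Newton systems contain the entrywise square of a matrix $A(A^TYA)^{-1}A^T$, which is usually dense even when $A$ is sparse. They close their paper by asking for algorithms that exploit sparsity in large problems.

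For centrally symmetric polytopes, Cohen, Cousins, Lee and Yang [4] gave a fixed-point method based on leverage scores. Cao et al. [3] adapted it to the case where the graph of $A^TA$ has treewidth $\tau$. Their bound is nearly linear if one accepts an exponential loss of volume, but it becomes $\tilde O(mn\tau^2/\epsilon)$ for an $\epsilon$-optimal ellipsoid. Recent methods with a better dependence on $\epsilon$ [14, 17] involve instance-dependent constants.

For linear programs of small treewidth, Dong, Lee and Ye [7] obtained a nearly linear bound. For semidefinite programs of small treewidth, chordal conversion gives bounds of order $m^{1.5}$ [19], and Gu and Song [8] obtained $\tilde O(m\tau^{2\omega+1/2})$, where $\omega$ is the exponent of matrix multiplication. It is plausible that their method can be adapted to the MaxVE problem through a chordal decomposition of the determinant, although we have not seen this carried out. Our approach needs no semidefinite constraints and has a smaller exponent.

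We prove three results. In the first two, a tree decomposition is part of the input.

1. An $\epsilon$-optimal ellipsoid of a general polytope can be found by a randomized algorithm in $\tilde O(m\tau^{\omega+2})$ operations if the graph of $A^TA$ has width $\tau$. The bound is $\tilde O(s\tau^{\omega+2})$ if $A$ has $s$ nonzeros and only its incidence graph has width $\tau$. With ordinary matrix multiplication the exponent is 5 (Theorem 2).
2. The algorithm reduces width $\tau$ to linear programming of width $\tilde O(\tau^2)$, and this squaring can be reversed. Linear programming of width $t$ reduces to the MaxVE problem of width $\tilde O(\sqrt t)$, even for symmetric polytopes that lie between a cube and its double (Theorem 3).
3. Every linear program with $N$ nonzeros reduces to a MaxVE problem with $O(N\log^2N)$ nonzeros for which the graph of $A^TA$ is planar (Theorem 4).

To our knowledge, no earlier bound for these classes of polytopes is both nearly linear in the size and polylogarithmic in $1/\epsilon$. The other two results limit what sparsity can offer at high accuracy. An algorithm that matches the usual $\tilde O(m\tau^2)$ bound for one sparse Cholesky factorization would solve every linear program with $N$ nonzeros in $\tilde O(N^2)$ operations. A subquadratic algorithm for planar instances would solve all sparse linear programs in subquadratic time, which is not known even for linear equations. In contrast, linear programs with planar sparsity can be solved in $\tilde O(m^{3/2})$ operations [6].

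Several ingredients are borrowed. Triangular factors were used to turn determinant maximization into second-order cone programming by Sagnol and Harman [16]. The sparsity patterns of Section 3.1 are those of homogeneous matrix cones [18], and Lemma 4 is the construction of Ben-Tal and Nemirovski [2]. The converse is in the spirit of the reductions in [5, 11]. It uses greedy harmonious coloring [12], Beneš networks [13] and a standard planar crossover [15].

Section 2 fixes the problems and the measures of sparsity. Section 3 derives the formulation and the algorithm, and Section 4 bounds its cost. Section 5 proves the converse results, and Section 6 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the unit ball of the appropriate dimension, and $e$ in an inequality system is the vector of ones. We count arithmetic operations on real numbers, including square roots. Bounds for randomized algorithms hold with high probability. The notation $\tilde O$ hides factors polynomial in the logarithms of the input size, of $R$, and of the inverse accuracy.

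## 2 The Sparse Maximum Volume Ellipsoid Problem

After a translation and a scaling we may write

$$\mathcal P=\{v\in\Re^n: Av\le e\},\tag{1}$$

where $A$ has rows $a_1^T,\dots,a_m^T$ and $s$ nonzeros. We make two assumptions.

A1. The matrix $A$ has no zero rows.

A2. We have $\mathcal B\subset\mathcal P\subset R\mathcal B$ for a known $R$. In particular, $\|a_i\|\le1$.

We write an ellipsoid as $x+E\mathcal B$, where $E$ has $n$ rows and rank $n$ but need not be square. Its volume is proportional to $\det(EE^T)^{1/2}$. It lies in $\mathcal P$ exactly when

$$Ax+h(E)\le e,\qquad h(E)=(\|E^Ta_1\|,\dots,\|E^Ta_m\|)^T.\tag{2}$$

A MaxVE algorithm may represent its ellipsoid in any form, but we require it to report the vector $h(E)$, which is what one needs to verify (2).

By an *LP problem* we mean the following. We are given $\beta\in(0,1)$ and a system $G\xi\le g$ with entries in $[-1,1]$ and no zero rows, which includes the bounds $\pm\xi_j\le1$. We must either find a *$\beta$-solution*, that is, a point violating no inequality by more than $\beta$, or correctly report that no exact solution exists. Linear programs with bounded variables reduce to this form by scaling and bisection.

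The *column graph* of a matrix joins two columns when some row is nonzero in both. The *incidence graph* is bipartite and joins row $i$ to column $j$ when entry $(i,j)$ is nonzero.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. We say that a matrix has *column width* or *incidence width* $\tau\ge1$ if we are given a decomposition of the corresponding graph that has width at most $\tau$ and a number of bags linear in the number of rows and columns.

Column width $\tau$ implies incidence width $\tau+1$. The converse fails: a box cut by $k$ dense inequalities has incidence width $k+1$, while its column graph is complete.

We need two standard facts.

**Lemma 1.** *Suppose that a tree decomposition has $M$ bags, each of size at most $w$. In $\tilde O(Mw)$ operations the vertices can be partitioned into blocks of size at most $w$, possibly empty, that form a rooted tree with at most $1+\log_2M$ levels. Each bag lies in the union of the blocks on one path from the root.*

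*Proof.* Take as root block a bag whose removal leaves subtrees with at most $M/2$ bags each. Every other vertex occurs in only one of these subtrees. Delete the root block from all bags and recurse on the subtrees. □

An *elimination forest* of a graph is a rooted forest on its vertices in which, of any two adjacent vertices, one is an ancestor of the other. We count each vertex among its own ancestors. Turning each block of Lemma 1 into a path gives an elimination forest of height at most $w(1+\log_2M)$.

Call the rows and columns of a matrix its *lines*. When the nonzeros are numbered $1,\dots,s$, a line is *open at $k$* if it contains a nonzero numbered at most $k$ and one numbered at least $k$.

**Lemma 2.** *The nonzeros of a matrix of incidence width $\tau$ can be numbered, in $\tilde O(s\tau)$ operations, so that $O(\tau\log s)$ lines are open at each $k$.*

*Proof.* Take an elimination forest of the incidence graph of height $O(\tau\log s)$ and visit it in depth-first order. Number each nonzero when the deeper of its two lines is visited. All nonzeros of a line are numbered while the subtree of that line is being visited. Hence every open line is an ancestor of the current vertex. □

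## 3 Formulation and Algorithm

### 3.1 A Formulation with a Sparse Matrix Variable

In [20] the matrix $E$ is symmetric, and it is eliminated because it has too many entries. We keep it and choose a different square root of $EE^T$.

Fix an elimination forest of the column graph of $A$, of height $H$, and let

$$\mathcal A=\{E\in\Re^{n\times n}: E_{uw}=0\text{ unless $w$ is an ancestor of $u$}\}.$$

These matrices have at most $H$ nonzeros in each row, and they are triangular when ancestors are ordered first.

**Theorem 1 (Sparse Formulation).** *The convex program*

$$\max\ \sum_u\log E_{uu}\quad\text{s.t.}\quad Ax+h(E)\le e,\quad E\in\mathcal A,\quad E_{uu}>0\ \ (u=1,\dots,n)\tag{3}$$

*has a solution $(x^*,E^*)$ for which $x^*+E^*\mathcal B$ is the maximum volume ellipsoid of $\mathcal P$. Moreover, $\|x^*\|\le R$, $\|E^*\|\le R$ and $E^*_{uu}\ge1/n$.*

*Proof.* Every feasible point defines an inscribed ellipsoid, and the objective equals $\log\det E$. So it suffices to represent the largest ellipsoid in this way. Write that ellipsoid as $\{v:(v-x^*)^TM(v-x^*)\le1\}$. The optimality conditions give $M=A^TYA$ for a nonnegative diagonal matrix $Y$; see [9] or [20, Section 3.1]. Thus $M_{uv}=0$ unless one of $u,v$ is an ancestor of the other.

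Let $u$ be a leaf, and let $f_u$ be column $u$ of $M$ divided by $\sqrt{M_{uu}}$. This vector is supported on the ancestors of $u$, which form a path. Hence $M-f_uf_u^T$ vanishes in row and column $u$, is positive definite on the other coordinates, and has the same kind of pattern on the remaining forest. By induction $M=F^TF$, where $F\in\mathcal A$ has rows $f_u^T$ and a positive diagonal.

Ancestry is transitive, so $\mathcal A$ is an algebra containing the identity. It therefore contains $E^*=F^{-1}$, which has a positive diagonal and satisfies $E^*E^{*T}=M^{-1}$.

The upper bounds follow from A2. By John's theorem, $\mathcal B\subset x^*+nE^*\mathcal B$. So the singular values of $E^*$, and hence its eigenvalues $E^*_{uu}$, are at least $1/n$. □

The support of $a_i$ is a clique of the column graph, so it lies on one path from a root. Let $u_i$ be its deepest vertex. For $E\in\mathcal A$, the vector $E^Ta_i$ is supported on the ancestors of $u_i$. Constraint $i$ of (3) is thus a second-order cone constraint of dimension at most $H+1$, in variables attached to a single path of the forest.

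### 3.2 Auxiliary Variables

A dense row can be broken up by introducing partial sums. Their defining equations would destroy full dimensionality, so we replace them by thin slabs. The next lemma shows that this is harmless.

**Lemma 3.** *Let $z\mapsto(x,\rho)\in\Re^n\times\Re^r$ be an invertible linear map on $\Re^{n+r}$. Suppose that $\bar a_i^Tz=a_i^Tx+c_i^T\rho$ with $\|c_i\|_1\le\Gamma$ for all $i$, where $\Gamma\ge1$. For $\epsilon\in(0,1)$ put $\delta=\epsilon/(8n\Gamma)$ and*

$$\mathcal P'=\{z:\ \|\rho\|_\infty\le\delta,\ \ \bar a_i^Tz\le1-\Gamma\delta\ \ (i=1,\dots,m)\}.$$

*If $z+F\mathcal B$ is $(\epsilon/2)$-optimal for $\mathcal P'$, then its image $x+E\mathcal B$ under $z\mapsto x$ is $\epsilon$-optimal for $\mathcal P$. Moreover, $\|F^T\bar a_i\|$ and $\|E^Ta_i\|$ differ by at most $\epsilon/8$.*

*Proof.* Volume ratios are invariant under linear maps, so we may work in the coordinates $(x,\rho)$. There

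$$\big(1-\tfrac{\epsilon}{4n}\big)\mathcal P\times[-\delta,\delta]^r\ \subset\ \mathcal P'\ \subset\ \mathcal P\times[-\delta,\delta]^r.$$

The second inclusion shows that the image lies in $\mathcal P$ and that the last $r$ rows of $F$ have norm at most $\delta$. This also gives the final assertion.

The set on the left contains an ellipsoid with matrix $\mathrm{Diag}((1-\frac{\epsilon}{4n})E^*,\delta I)$, and $(1-\frac\epsilon{4n})^n\ge e^{-\epsilon/2}$. By the inequalities of Fischer and Hadamard,

$$\det(EE^T)^{1/2}\,\delta^r\ \ge\ \det(FF^T)^{1/2}\ \ge\ e^{-\epsilon}\,\delta^r\det E^*.\qquad\square$$

### 3.3 Algorithmic Framework

We first write (3) with three-dimensional cones. For each row $i$, let $w_1,\dots,w_{l_i}$ be the ancestors of $u_i$. Set $\sigma_{i0}=0$ and impose

$$\big\|\big(\sigma_{i,l-1},\,(E^Ta_i)_{w_l}\big)\big\|\le\sigma_{il}\quad(l=1,\dots,l_i),\qquad a_i^Tx+\sigma_{il_i}\le1.\tag{4}$$

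For the objective, take a complete binary tree with $2^\ell$ leaves, where $n\le2^\ell<2n$. Its leaves carry the values $E_{uu}$, in depth-first order of the forest, followed by ones. Each inner node carries a new variable. For an inner node with value $f$ whose children have values $f',f''$, impose

$$\|(2f,\,f'-f'')\|\le f'+f''.\tag{5}$$

For positive values this says $f^2\le f'f''$.

Let $S(\gamma)$ consist of (4), (5), the requirement that every node has value at least $1/n$, and the requirement that the root has value at least $\gamma$. Put $\gamma^*=(\det E^*)^{1/2^\ell}\in[1/n,R]$. By Theorem 1, for every $\gamma\le\gamma^*$ the system $S(\gamma)$ has a solution whose variables are at most $R$ in absolute value.

The cones are now replaced by the polyhedra of [2]. We include a proof because we need to allow violated inequalities.

**Lemma 4.** *Let $\theta_j=\pi/2^j$. Given $p_0,q_0,\sigma$ and $J\ge1$, consider the linear system consisting of $p_J\le\sigma$ and, for $j=1,\dots,J$,*

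$$q_j'\ge\pm q_{j-1},\qquad p_j=p_{j-1}\cos\theta_j+q_j'\sin\theta_j,\qquad q_j=-p_{j-1}\sin\theta_j+q_j'\cos\theta_j.$$

*If $\|(p_0,q_0)\|\le\sigma$, the system has a solution whose variables are at most $\sigma$ in absolute value. If the system holds with errors at most $\beta$, then*

$$(1-5\cdot4^{-J})\,\|(p_0,q_0)\|\le\sigma+(3J+1)\beta.$$

*Proof.* The choice $q_j'=|q_{j-1}|$ preserves $\|(p_j,q_j)\|$, which proves the first claim.

For the second, put $P_j(\phi)=p_j\cos\phi+q_j\sin\phi$. For $|\phi|\le\pi$ the constraints give

$$P_{j-1}(\phi)\le P_j(|\phi|-\theta_j)+3\beta.$$

Let $\phi_0\in[-\pi,\pi]$ be an odd multiple of $\theta_J$ within $\theta_J$ of the argument of $(p_0,q_0)$, and let $\phi_j=|\phi_{j-1}|-\theta_j$. Then $|\phi_j|\le\theta_j$, and $\phi_j$ is an odd multiple of $\theta_J$ for $j<J$. Hence $\phi_J=0$, and

$$\|(p_0,q_0)\|\cos\theta_J\le P_0(\phi_0)\le p_J+3J\beta\le\sigma+(3J+1)\beta.$$

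Finally, $\cos\theta_J\ge1-5\cdot4^{-J}$. □

Replace every cone in $S(\gamma)$ by this system. Measure all variables in units of $2R$, divide each inequality by $4R$, and add the bounds $\pm\xi_j\le1$. The result is an LP problem $L(\gamma)$, which has an exact solution whenever $\gamma\le\gamma^*$.

In the original units, a $\beta$-solution has variables at most $4R$ in absolute value, so the arguments of the cones have norm at most $12nR$. By Lemma 4 it satisfies $S(\gamma)$ with errors at most $4(3J+1)R\beta+60nR\,4^{-J}$. We choose $J$ and $\log(1/\beta)$, both $O(\log(nR/\epsilon))$, so that this is at most

$$\zeta=\frac{\epsilon}{30n^4R}.$$

**Algorithm 1 (Sparse MaxVE Algorithm).**

*Step 1.* Compute an elimination forest of the column graph by Lemma 1.

*Step 2.* Solve $L(1/n)$ and store the solution. Set $\gamma_-=1/n$ and $\gamma_+=R$.

*Step 3.* While $\gamma_+-\gamma_->\zeta$, solve $L(\gamma)$ for $\gamma=(\gamma_-+\gamma_+)/2$. If a $\beta$-solution is returned, store it and set $\gamma_-=\gamma$. Otherwise set $\gamma_+=\gamma$.

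*Step 4.* Take $(x,E)$ from the last stored solution and divide it by $1+2n\zeta$. Return the result together with $h(E)$.

## 4 Complexity Results

In this section $\lambda=2$ if ordinary matrix multiplication is used, and $\lambda=(\omega+1)/2$ otherwise. Thus $2\lambda+1$ is $5$ or $\omega+2$.

**Theorem 2 (Nearly Linear Complexity).** *Assume A1 and A2, and let $\epsilon\in(0,1)$. A randomized algorithm finds an $\epsilon$-optimal ellipsoid $x+E\mathcal B$ of $\mathcal P$*

1. *in $\tilde O(m\tau^{2\lambda+1})$ operations if $A$ has column width $\tau$;*
2. *in $\tilde O(s\tau^{2\lambda+1})$ operations if $A$ has incidence width $\tau$.*

*In both cases each row of $E$ has $O(\tau\log^2s)$ nonzeros.*

We prove the theorem after two lemmas.

### 4.1 Correctness and Size of the Reduction

**Lemma 5.** *Algorithm 1 returns an $\epsilon$-optimal ellipsoid. If $A$ has column width $\tau$, it solves $O(\log(nR/\epsilon))$ LP problems. Each has $\tilde O(m\tau)$ inequalities, $\tilde O(s\tau)$ nonzeros and column width $\tilde O(\tau^2)$.*

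*Proof.* Consider the last stored solution, which satisfies $S(\gamma_-)$ with errors at most $\zeta$. By induction in (4), the entries $w_1,\dots,w_l$ of $E^Ta_i$ form a vector of norm at most $\sigma_{il}+l\zeta$. Hence

$$a_i^Tx+\|E^Ta_i\|\le1+(n+1)\zeta,$$

and Step 4 produces an inscribed ellipsoid.

All values in the binary tree lie in $[1/(2n),4R]$. Squaring (5), with its error, gives

$$f^2\le f'f''+5R\zeta\le f'f''\,(1+20n^2R\zeta).$$

We always have $\gamma_+\ge\gamma^*$. So the root has value at least $\gamma^*-2\zeta\ge\gamma^*e^{-4n\zeta}$. Taking logarithms over the $\ell\le n$ levels yields

$$\log\det E\ \ge\ 2^\ell\big(\log\gamma^*-4n\zeta-10n^3R\zeta\big)\ \ge\ \log\det E^*-28n^4R\zeta.$$

Step 4 loses at most another $2n^2\zeta$, so the total loss is at most $\epsilon$.

The forest has height $H=O(\tau\log m)$. There are at most $n(H+1)$ entries in $(x,E)$ and $O(mH)$ cones. The linear forms $(E^Ta_i)_w$ have at most $sH$ terms in all. This gives the stated numbers of inequalities and nonzeros.

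For the width, we arrange bags in a path, following the leaves of the binary tree from left to right. The bag of a leaf contains the variables of constraint (5), including those added by Lemma 4, for all nodes above that leaf. If the leaf carries $E_{uu}$, its bag also contains $x_v$ and $E_{vw}$ for all ancestors $v$ of $u$ and $w$ of $v$. For each row $i$ with $u_i=u$, this bag is followed by a copy of itself enlarged by the variables created for row $i$.

The descendants of a vertex are consecutive in depth-first order, and so are the leaves below a node of the binary tree. Therefore every variable occupies an interval of bags. Every inequality has all its variables in one bag. There are $O(m)$ bags, each of size $O(H^2+HJ+\ell J)=\tilde O(\tau^2)$. □

### 4.2 Solution of the Linear Programs

We use the following theorem of Dong, Lee and Ye [7], with $\lambda=2$. The exponent $\lambda=(\omega+1)/2$ is due to Gu and Song [8].

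**Proposition 1.** *Consider $\min\{c^Tz: Cz=d,\ \underline z\le z\le\bar z\}$, where $C$ has full row rank and $M$ columns. Suppose that we are given a tree decomposition of width $t$ of the graph that joins two rows of $C$ when some column is nonzero in both. Suppose also that the box has diameter at most $\Delta$, and that some feasible point has slack at least $r$ in all the bounds. For $\eta\in(0,1/2]$, a randomized algorithm finds a feasible point with objective value within $\eta\|c\|\Delta$ of the optimum in $\tilde O(Mt^\lambda\log(\Delta/(\eta r)))$ operations.*

Our systems have the dual shape. We recover their solutions through a quadratic regularization.

**Lemma 6.** *An LP problem with $M$ inequalities and column width $t$ can be solved in $\tilde O(Mt^\lambda)$ operations.*

*Proof.* Let $d\le M$ be the number of variables and put $Y=d/\beta$. Let $\xi^*$ minimize

$$\tfrac12\|\xi\|^2+Y\sum_i\max\{0,(G\xi-g)_i\}.$$

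If the system is solvable, the minimum is at most $d/2$, so $\xi^*$ is a $(\beta/2)$-solution. By duality, $\xi^*=-G^Ty^*$, where $y^*$ minimizes

$$\varphi(y)=g^Ty+\tfrac12\|G^Ty\|^2\quad\text{over }[0,Y]^M.$$

On this box, $\varphi(y)-\varphi(y^*)\ge\frac12\|G^Ty+\xi^*\|^2$. The rows of $G$ have norm at most $\sqrt d$. So it suffices to minimize $\varphi$ to within $\beta^2/(8d)$ and to test whether $-G^Ty$ is a $\beta$-solution. If it is not, the system has no exact solution.

To minimize $\varphi$, introduce variables $w,\pi\in\Re^d$ and minimize $g^Ty+\frac12\sum_j\pi_j$ subject to

$$w=G^Ty,\qquad \|(2w_j,\pi_j-1)\|\le\pi_j+1\quad(j=1,\dots,d).$$

The cones say that $w_j^2\le\pi_j$. Replace them by the system of Lemma 4 with a parameter $J'$. Restrict all variables other than $y$ to $[-V,V]$, where $V=(MY)^2+1$. The value $\varphi(y^*)\le0$ is still attained, and the objective is at least $-V'$, where $V'=MY+dV$.

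Write each constraint as an equation by adding the difference of two new nonnegative variables. Those that measure a violation receive the cost $(V'+1)/\kappa$, where $\kappa\in(0,1)$. With these variables the equations have full row rank. With polynomially large upper bounds on them, there is a feasible point with slack $1/2$: place the other variables at the centers of their intervals and solve for the differences.

A solution within $\kappa$ of the optimum has total violation at most $\kappa$ and satisfies $g^Ty+\frac12\sum_j\pi_j\le\varphi(y^*)+\kappa$. By Lemma 4,

$$\varphi(y)\le\varphi(y^*)+\mathrm{poly}(M/\beta)\,(J'\kappa+4^{-J'}).$$

Thus we may take $J'$ and $\log(1/\kappa)$ to be $O(\log(M/\beta))$.

In the graph of Proposition 1, the equations $w=G^Ty$ induce the column graph of $G$. The $O(J')$ equations for cone $j$ share variables only with one another and with the equation for $w_j$. The program therefore has width $t+O(J')$ and $O(MJ')$ columns, and Proposition 1 gives the bound. □

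### 4.3 Proof of Theorem 2

Part 1 follows from Lemmas 5 and 6, since each LP problem costs $\tilde O(m\tau\cdot\tau^{2\lambda})$ operations.

For part 2, number the nonzeros as in Lemma 2. Suppose that nonzero $k$ is $A_{ij}$, and let $k^-$ be the previous nonzero of row $i$. Introduce a variable $t_k$ and put

$$\rho_k=t_k-t_{k^-}-A_{ij}x_j,$$

where $t_{k^-}$ is omitted for the first nonzero of a row. The map $(x,t)\mapsto(x,\rho)$ is invertible. For the last nonzero $k$ of row $i$, the variable $t_k$ equals $a_i^Tx$ plus the sum of the residuals $\rho$ of that row. So Lemma 3 applies with $\Gamma=s$.

The polytope $\mathcal P'$ has at most $3s$ inequalities, each in at most three variables. It contains $(\delta/2)\mathcal B$ and lies in $3sR\,\mathcal B$. After scaling, it satisfies A2 with a radius polynomial in $sR/\epsilon$.

Let bag $k$ contain $x_j$ for each column $j$ open at $k$. For each row open at $k$, let it also contain the last two variables $t_{k'}$ of that row with $k'\le k$, or the only one. These bags form a path decomposition of the column graph of $\mathcal P'$, of width $O(\tau\log s)$.

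Apply part 1 to $\mathcal P'$ with accuracy $\epsilon/2$, and keep the coordinates belonging to $x$. By Lemma 3 the result is $\epsilon$-optimal for $\mathcal P$. The forest has height $O(\tau\log^2s)$, which bounds the number of nonzeros in each row of $E$. In particular, $h(E)$ can be computed in $\tilde O(s\tau)$ operations. □

The same device handles equations. Consider $\{v: Cv=0,\ Av\le e\}\subset R\mathcal B$, where all rows have norm at most one and $C$ has $r$ independent rows. Apply Lemma 3 with $x$ the orthogonal projection of $v$ onto $\ker C$, with $\rho=Cv$, and with $\Gamma=\sqrt r/\sigma_{\min}(C)$. Theorem 2, applied with the rows of $A$ and $\pm C$, gives an ellipsoid whose projection onto $\ker C$ is $\epsilon$-optimal. The logarithmic factors then also involve $1/\sigma_{\min}(C)$.

## 5 Reductions from Linear Programming

The width is squared in Lemma 5 because a set of $\tau$ coordinates carries about $\tau^2$ entries of $EE^T$. We now show that these entries can hold the variables of an arbitrary linear program.

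### 5.1 Taking the Square Root of the Width

**Theorem 3 (Converse).** *An LP problem with $N$ nonzeros and incidence width $t$ reduces, in $\tilde O(Nt)$ operations, to one MaxVE problem with $1/\epsilon$ polynomial in $N/\beta$. The polytope is centrally symmetric, lies between a cube and its double, and has $O(N)$ inequalities in at most four variables each. Its column width is $O(\sqrt t\,\log^{3/2}N)$.*

*With no assumption on the width, the reduction takes $O(N^{3/2})$ operations and gives such a polytope in dimension $O(\sqrt N)$.*

A *star system* is an LP problem whose variables $\xi_{uv}$ are indexed by the edges of a simple graph, and whose inequalities have the form

$$\sum_{v\in S}c_v\,\xi_{uv}\le g,\qquad |S|\le3.\tag{6}$$

Here $u$ is a vertex, called the *hub* of the inequality, and $S$ is a set of neighbors of $u$. The first lemma produces a star system, the second compresses it, and the third turns it into a polytope.

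**Lemma 7.** *An LP problem with $N$ nonzeros can be converted to a star system with $O(N)$ inequalities on a graph with $O(N)$ vertices and maximum degree four. The star system is solvable if the original system is, and any $\beta'$-solution of it yields a $4N^2\beta'$-solution of the original.*

*If the original has incidence width $t$, the graph has a path decomposition with $N$ bags of size $O(t\log N)$, in which every vertex lies in a bag together with all its neighbors.*

*Proof.* Number the nonzeros, using Lemma 2 if a width is given, and make each nonzero a vertex. For each line, draw a path through its nonzeros in order, with one new end vertex on each side. Two nonzeros share at most one line, so the graph is simple.

The edges on the path of column $j$ will hold copies of $\xi_j$. The edges on the path of row $i$ will hold the partial sums of that row, divided by $N$. At the vertex of $G_{ij}$, let $\xi',\xi''$ be the entering and leaving column edges, and let $p',p''$ be the entering and leaving row edges. Impose

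$$\xi'=\xi'',\qquad p'+G_{ij}\xi'/N\le p''.$$

Require the first edge of row $i$ to be nonnegative and the last to be at most $g_i/N$. Add the bounds $\pm1$ on all edges.

An exact solution of the original system extends to this one. Conversely, given a $\beta'$-solution, let $\xi_j$ be the value on the first edge of column $j$. Each copy is within $N\beta'$ of it. Summing along row $i$ gives

$$(G\xi)_i\le g_i+N(N+2)\beta'+N^2\beta'\le g_i+4N^2\beta'.$$

For the decomposition, give each end vertex the number of its neighbor. Say that an edge *spans* $k$ if $k$ lies between the numbers of its endpoints, inclusively. Let bag $k$ consist of the endpoints of the edges that span $k$. Only lines open at $k$ contribute, with at most two edges each. Each vertex occupies an interval of bags, and all edges at a vertex span its own number. □

**Lemma 8.** *Let the vertices of a simple graph of maximum degree four be partitioned into blocks of size at most $w$. In $O(\sqrt w)$ operations per vertex, they can be colored so that:*

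1. *each block uses $O(\sqrt w)$ colors, and different blocks use different colors;*
2. *each color is used at most $k=\lceil\sqrt w\rceil$ times;*
3. *the ends of an edge have different colors, and different edges have different pairs of colors.*

*Proof.* Give each block its own palette of $17k+17$ colors, and color the vertices one at a time. For a vertex $v$, exclude the following colors:

- the colors of vertices within distance two of $v$, at most 16;
- for each colored neighbor of $v$, the colors already joined by an edge to its color, at most $4\cdot4k$ in all;
- the colors of the palette that have been used $k$ times, at most $w/k\le k$.

Some color remains. The second rule makes the pairs on the newly colored edges differ from all earlier pairs. They also differ from one another, because the first rule gives the neighbors of $v$ distinct colors. □

By property 3, merging all vertices of the same color gives a simple graph with the same set of edges. A star system therefore remains a star system, with the same variables and inequalities.

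**Lemma 9.** *Consider a star system on a graph with $n$ vertices and $D$ edges. For $\beta\in(0,1)$, put*

$$\eta=\frac{\beta}{30D},\qquad\delta=\frac{\beta\eta}{4D},\qquad\epsilon=D\delta^2.$$

*Let $\mathcal P\subset\Re^n$ be defined by $|x_u|\le1$ for all $u$ and, for each inequality (6), by the slab*

$$\Big|x_u+\eta\sum_{v\in S}c_vx_v\Big|\le b,\qquad b^2=1+2\eta\delta g+\eta^2\|c\|^2+6\eta^2\delta.\tag{7}$$

*Then $[-\frac12,\frac12]^n\subset\mathcal P\subset[-1,1]^n$. Suppose that the star system is solvable, and that we know $h(E)$ for an $\epsilon$-optimal ellipsoid, with error at most $\epsilon/8$ in each entry. Then a $2\beta$-solution can be computed in $O(D)$ operations.*

*Proof.* The inclusions hold because $0.99\le b^2\le1.01$ and $1+3\eta\le1.1$.

Let $\Xi$ be the symmetric matrix that holds an exact solution on the edges and is zero elsewhere. Then $\mathrm{tr}\,\Xi=0$ and $\|\Xi\|_F^2\le2D$, so $\|\delta\Xi\|\le1/2$. Put $X_0=I+\delta\Xi$. For the coefficient vector $a$ of (7),

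$$a^TX_0a=1+2\eta\delta\sum_vc_v\Xi_{uv}+\eta^2\big(\|c\|^2+\delta\,c^T\Xi c\big)\le b^2.$$

Since $X_0$ also has unit diagonal, $X_0^{1/2}\mathcal B\subset\mathcal P$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\log\det X_0\ge-2D\delta^2$.

Now let $x+E\mathcal B$ be $\epsilon$-optimal, and put $X=EE^T$ and $\theta=4D\delta^2$. Whatever the center is, we have $X_{uu}\le1$ and $a^TXa\le b^2$. Also

$$\det X\ge e^{-2\epsilon}\det X_0\ge1-\theta.$$

The inequalities of Hadamard and Fischer give $\det X\le X_{uu}$ and $\det X\le1-X_{vw}^2$ for $v\ne w$. Therefore

$$X_{uu}\ge1-\theta,\qquad|X_{vw}|\le\sqrt\theta,\qquad c^TXc\ge\|c\|^2-3\theta-6\sqrt\theta.$$

Substitute these bounds into $a^TXa\le b^2$ and divide by $2\eta\delta$. With $\xi_{uv}=X_{uv}/\delta$ we obtain

$$\sum_vc_v\xi_{uv}-g\ \le\ \frac{2D\delta}{\eta}+\eta\big(3+6D\delta+6\sqrt D\big)\ \le\ \frac\beta2+15D\eta\ =\ \beta.$$

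It remains to read off $\xi$. The bounds $\pm\xi_{uv}\le1$, both taken with hub $u$, give slabs for the forms $a_\pm^Tx=x_u\pm\eta x_v$. For these,

$$\|E^Ta_+\|^2-\|E^Ta_-\|^2=4\eta\delta\,\xi_{uv}.$$

The entries of $h(E)$ are the numbers $\|E^Ta\|/b\le1$. So the left side is known to within $\epsilon$, and $\xi_{uv}$ is known to within $\epsilon/(4\eta\delta)=\beta/16$. This adds at most $3\beta/16$ to each violation. □

*Proof of Theorem 3.* Form the star system of Lemma 7. Apply Lemma 1 to its path decomposition, which gives blocks of size $w=O(t\log N)$ in $O(\log N)$ levels. Color by Lemma 8, merge equal colors, and apply Lemma 9 with $\beta/(8N^2)$ in place of $\beta$. If the LP problem is solvable, the point obtained is a $\beta$-solution. We test it and report infeasibility if the test fails.

For each block, form a bag from the colors used in that block and in its ancestors. The bag has $O(\sqrt w\log N)$ elements. The variables of a slab are the colors of a vertex and of some of its neighbors. These vertices share a bag of the path decomposition, so their blocks lie on one path from the root. Hence the new bags form a tree decomposition of the column graph, of the stated width.

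For the last assertion, put all vertices in one block. □

Together, the two reductions determine the best exponent of the width to within one, in terms of the best exponent for linear programming.

**Corollary 1.** *Let all widths be incidence widths, and let $\alpha\ge1$.*

1. *If LP problems can be solved in $\tilde O(Nt^\alpha)$ operations, then MaxVE problems can be solved in $\tilde O(s\tau^{2\alpha+1})$ operations.*
2. *If MaxVE problems can be solved in $\tilde O(s\tau^{2\alpha})$ operations, then LP problems can be solved in $\tilde O(Nt^\alpha)$ operations.*

*Proof.* For part 1, apply Lemma 5 to the polytope $\mathcal P'$ of Section 4.3. The LP problems and their decompositions can be written down in $\tilde O(s\tau^3)$ operations. Part 2 is Theorem 3. □

### 5.2 Planar Problems

A planar graph on $n$ vertices has treewidth $O(\sqrt n)$, and squaring this width leaves no saving. The next theorem shows that the loss is not an artifact of our method.

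**Theorem 4 (Planar Problems).** *Every LP problem with $N$ nonzeros reduces, in $\tilde O(N^{3/2})$ operations, to one MaxVE problem with $R$ and $1/\epsilon$ polynomial in $N/\beta$. The polytope is centrally symmetric, has $O(N\log^2N)$ inequalities in at most three variables each, and has a planar column graph.*

*Consequently, for $\alpha\ge3/2$, an $\tilde O(m^\alpha)$ algorithm for such polytopes would solve all LP problems in $\tilde O(N^\alpha)$ operations.*

*Proof.* We first make the star system regular enough to be drawn with few crossings, and then remove the crossings.

*Routing.* Apply Lemmas 7 and 8 with a single block. There are $n=O(\sqrt N)$ colors, each used by at most $k=O(\sqrt N)$ vertices. Let $r$ be the least power of two with $r\ge\max\{n,4k\}$.

The Beneš network is a layered graph with $r$ inputs, $r$ outputs, $O(\log r)$ layers, and $O(r\log r)$ vertices and edges. Any matching of inputs to outputs can be realized by vertex-disjoint paths through successive layers, and the paths can be found in $O(r\log r)$ operations [13, Section 3.2]. Identify the colors with $n$ of the inputs, and divide the outputs into groups of four.

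Fix a color $u$, and assign a different group to each vertex of that color. Each edge of the merged graph at $u$ comes from one such vertex, and these edges lead to distinct inputs $v$. Route each such input to its own output in the group of that vertex.

For every non-input vertex $w$ on these paths, create a variable $\xi_{uw}$ with bounds $\pm1$. Require $\xi_{uw}=\xi_{uw'}$ for consecutive vertices $w,w'$ of a path, starting with the input. Move the inequalities with hub $u$, other than the bounds, to the copies at the outputs.

Doing this for all colors gives a star system on the $n'=O(\sqrt N\log N)$ vertices of the network. It is solvable if the previous system is, and errors grow by a factor $O(\log N)$ when we pass back. Call the edges of the network and the groups of outputs *bundles*. There are $O(n')$ bundles, and each set $S$ in (6) lies in a bundle. In the polytope $\mathcal P$ of Lemma 9, we can therefore assign the slabs to pairs (hub, bundle), with $O(1)$ slabs for each pair.

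*Drawing.* Draw one horizontal segment for each variable $x_u$. For each bundle, draw a group of adjacent vertical segments, one for each member, crossing all horizontal segments. Join a vertical segment for $v$ to the horizontal segment for $v$ where they meet. Each variable is now represented by a tree.

Represent each slab by a point near the place where the horizontal segment of its hub meets its bundle. Extend the trees of its at most four variables to this point, using $O(1)$ further crossings and no crossing of a tree with itself. The total number of crossings is $O(n'^2)=O(N\log^2N)$.

*Removing the crossings.* Root each tree and cut it at its crossings. Each piece becomes a variable, and the piece containing the root is the original variable. At a crossing, let $y,y'$ be the two pieces of one tree and $z,z'$ those of the other, with $y$ and $z$ nearer to the roots. Introduce a variable $p$ and the residuals

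$$\rho_1=p-y-z,\qquad\rho_2=y'+z-p,\qquad\rho_3=z'+y-p.$$

Then $y'=y+\rho_1+\rho_2$ and $z'=z+\rho_1+\rho_3$. Each residual involves $p$ and two pieces that are adjacent around the crossing. We can thus draw $p$ at the crossing and the residuals in three of the four quadrants, with no crossing left.

Rewrite each slab of $\mathcal P$ in terms of the pieces that reach it. If it has four variables, replace the sum of two terms that are adjacent in the drawing by a new variable. The difference between this variable and the sum is a further residual.

There are as many new variables as residuals, and each new variable is determined by the original variables and the residuals. So the change of coordinates is invertible. Each piece equals its original variable plus a sum of $O(n'^2)$ residuals. Hence Lemma 3 applies with $\Gamma=O(n'^2)$.

The resulting polytope $\mathcal P'$ is symmetric, has $O(n'^2)$ slabs, and has a radius ratio polynomial in $N/\beta$. Contracting each piece to a point gives a plane drawing in which every slab is joined to at most three variables. Replacing the point of each slab by a triangle or an edge on its variables shows that the column graph is planar.

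Finally, an $(\epsilon/2)$-optimal ellipsoid for $\mathcal P'$ gives, by Lemma 3, the vector $h(E)$ of an $\epsilon$-optimal ellipsoid for $\mathcal P$ to within $\epsilon/8$. Lemma 9, with its tolerance set to a small multiple of $\beta/(N^2\log N)$, then yields a $\beta$-solution whenever the LP problem is solvable. As before, we test this point and report infeasibility if the test fails. □

## 6 Concluding Remarks

The question about sparsity raised in [20] is governed by the square of the treewidth. For bounded width, an ellipsoid of nearly maximum volume can be computed to high accuracy in nearly linear time, and it has a sparse description. When the width reaches the square root of the input size, the high-accuracy problem is as hard as general sparse linear programming, even on planar graphs.

The negative results are reductions, not unconditional lower bounds, and Corollary 1 leaves a gap of one factor $\tau$. This factor arises because each inequality becomes a cone of dimension about $\tau$, and we do not know whether it can be removed.

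Our bounds count exact arithmetic operations, and we have made no numerical tests. For computation one would probably keep the second-order cones in (4) and (5) and pass them to a sparse primal-dual solver. It would be useful to compare that approach with the methods of [20].
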